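# Sublinear distributional decomposition must square the depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Lange, Malik, and Tan (STOC 2023) lift uniform-distribution learners by decomposing a depth-$d$ decision tree distribution into nearly uniform subcubes. Their decomposition has the optimal depth $d$ and takes time exponential in $d$. They proposed looking for a sublinear-time variant.

We determine how much depth such a variant has to give up. A greedy algorithm computes any one branch of a depth-$O(d^2)$ decomposition from $\mathrm{poly}(n,d)$ subcube conditional samples. We prove that the exponent $2$ is optimal: depth $d^{2-\gamma}$ requires $\exp(d^{\Omega(\gamma^2)})$ samples, and depth $O(d)$ requires $2^{\Omega(d)}$. These bounds are unconditional, allow conditioning on arbitrary sets, and apply even to algorithms that only estimate the depth.

The main ingredient is a family of certificates that a shallow decision tree can hash, whatever the rest of the input contains, but that take nearly quadratically more queries to find.

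## 1 Introduction

A distribution $D$ over $\{0,1\}^n$ has *depth* at most $d$ if a decision tree of depth $d$ computes its probability mass function (pmf). The leaves of this tree are subcubes on which $D$ is uniform. An algorithm that knows the tree can therefore apply uniform-distribution techniques one leaf at a time.

**Global decomposition.** Blanc, Lange, Malik, and Tan [BLMT23] turned this observation into a lifting theorem for PAC learners. It rests on a decomposition lemma. From subcube conditional samples, one can find a depth-$d$ tree that approximates $D$ to error $\varepsilon$, in time $\mathrm{poly}(n)\cdot(d/\varepsilon)^{O(d)}$. Some exponential dependence on $d$ is unavoidable, since the tree may have $2^d$ leaves.

**Local decomposition.** This obstacle disappears if only a few branches of the tree are needed, as in property testing. In [BLMT23, Section 3], a sublinear-time decomposition lemma is proposed as a route to lifting testers. Two results make such a lemma plausible. Decision trees for Boolean *functions* can be reconstructed branch by branch in polynomial time, with a polynomial increase in depth [BLT22]. For $d$-*junta* distributions, $\widetilde O(d)\log n$ subcube conditional samples find a decomposition with no increase in depth [CJLW21].

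### 1.1 This work

Two decomposition algorithms appear in [BLMT23, Section 2.2]. The greedy one splits on the most influential variable. It works branch by branch, but reaches depth $O(d^2)$. The other reaches depth $d$, but explores exponentially many subcubes before choosing even the root.

> *Can one compute a single branch of a near-optimal decomposition without paying for the whole tree?*

We show that one cannot. Among algorithms that use polynomially many samples, greedy is optimal up to a factor $d^{o(1)}$ in depth.

## 2 Our results

Our lower bounds hold for the general conditional sampling oracle [CFGM16, CRS15]. Given any set $W\subseteq\{0,1\}^n$, it returns a sample from $D$ conditioned on $W$, or $\bot$ if $D(W)=0$. Subcube conditioning is the case where $W$ is a subcube.

For a tree $T$, let $D_T$ be the distribution that gives each leaf $\ell$ the mass $D(\ell)$ and is uniform within it.

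**Definition 2.1 (Local decomposer).** A *local decomposer* starts at the root of a tree under construction. After querying the oracle, it either declares the current node a leaf or names a variable that is not yet fixed. In the second case it is told a value for the variable and moves to that child, keeping its memory. Continuing independently in both children of every node defines a random tree $\mathbf T$.

The decomposer has *depth* $d'$, *error* $\varepsilon$ and *cost* $q$ if the following hold whenever $D$ has depth at most $d$:

- $\mathbf T$ has depth at most $d'$;
- $\mathbb E[\mathrm{TV}(D,D_{\mathbf T})]\le\varepsilon$;
- at most $q$ oracle queries are made along any branch.

An algorithm that gives random access to the nodes of a decomposition, in the style of local reconstruction [SS10, BLT22], yields a local decomposer. We do not restrict running time, and we do not ask for the masses of the leaves.

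The benchmark is the greedy algorithm. Its quadratic depth is stated without proof in [BLMT23], and we prove the local version in Section 8.

**Proposition 2.2 (Greedy decomposition).** There is a local decomposer with depth $O(d^2/\varepsilon^2)$ and error $\varepsilon$ that uses only subcube conditioning. Its cost and its running time per branch are $\mathrm{poly}(n,d,1/\varepsilon)$.

### 2.1 First main result: The quadratic loss is necessary

**Theorem 1 (see Theorem 7.1 for the general version).** Fix $\gamma\in(0,1)$. Over $n=O(d^4)$ variables, each of the following tasks requires $\exp(\Omega(d^{\gamma^2/64}))$ conditional samples:

1. local decomposition with depth $d^{2-\gamma}$ and error $0.9$;
2. distinguishing, with probability $2/3$, distributions of depth at most $d$ from those that are $0.99$-far from every distribution of depth at most $d^{2-\gamma}$.

Moreover, every local decomposer with error $0.9$ and cost $\mathrm{poly}(n,d)$ has depth at least $d^2/2^{O(\sqrt{\log d\,\log\log d})}$.

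The far distributions are in fact far from every tree with $2^{\lfloor d^{2-\gamma}\rfloor}$ leaves, whatever its depth. So polynomially many samples cannot tell whether a decomposition needs $S$ pieces or $S^{(\log S)^{1-o(1)}}$ pieces.

### 2.2 Second main result: Constant factors have exponential cost

For smaller losses in depth we obtain a stronger bound.

**Theorem 2 (see Theorem 6.1).** Let $2\le K\le\sqrt d/\log^4 d$ be an integer. With $Kd$ in place of $d^{2-\gamma}$, both tasks in Theorem 1 require
$$\exp\big(\Omega(d/(K^2\log^5K))\big)$$
conditional samples.

For constant $K$ this is $2^{\Omega(d)}$. At constant error, the algorithm of [BLMT23] builds an entire depth-$d$ tree on these instances at cost $2^{O(d\log d)}$. Asking for only one branch, and allowing a constant factor in depth, can therefore save at most a factor $O(\log d)$ in the exponent.

**Proof overview.** Our distributions are mixtures over exponentially many *items* $z$. A sample contains a certificate for its item, scattered so thinly through random noise that a tree needs about $d^{2-\gamma}$ queries to find much of it. The sample also contains a large table of random *slots*. The slot at address $a(z)$ names the item, and so reveals where the certificate is.

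If the addresses are independent and uniform, a shallow tree finds neither the certificate nor the slot. In the shallow instances, we instead take $a(z)=\phi(H(z))$. Here $\phi$ is a random function and $H(z)$ consists of $r$ secret symbols of a codeword for $z$. Conditional samples can be simulated by evaluating $a$. Hence the two cases look alike until the algorithm meets a collision of $H$, which takes $2^{\Omega(r)}$ queries.

The difficulty is to compute $H(z)$ with a tree of *worst-case* depth $d$. By conditioning, an algorithm can fill the noise with pieces of other certificates. The tree then sees $m$ candidates for each of the $r$ symbols, giving $m^r$ possible hashes. For Theorem 2 we encode each symbol unambiguously, but this is too expensive to get past depth $d^{3/2}$.

For Theorem 1 we keep the ambiguity and add a hierarchy of short fingerprints to the certificate. One guess at the top of the hierarchy then resolves all $r$ symbols, leaving $m$ possible hashes. A tournament among the resulting addresses finds the right one.

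### 2.3 Other related work

**Lower bounds for distributions.** Blanc, Lange, Strassle, and Tan [BLST25] showed that estimating depth from *ordinary* samples is intractable, by a reduction from uniformity testing. With subcube conditioning, that route gives only $\Omega(\sqrt n)$, which is nearly tight for uniformity [CCKLW21]. Testing $d$-junta distributions takes $\widetilde\Theta(d+\sqrt n)$ subcube conditional samples [CJLW21]. The $\Omega(2^d)$ lower bound in that paper concerns learning all the masses. We know of no earlier superpolynomial conditional-sample lower bound for our tasks with a polynomial gap in depth.

**Decision trees for functions.** Bshouty and Haddad-Zaknoon [BH21] test depth $d$ against depth $d^2$ in time $2^{O(d)}n$. Under the randomized Exponential Time Hypothesis, Koch, Strassle, and Tan [KST23] show that distinguishing depth $d$ from depth $\Omega(d\log d)$ takes time $\exp(d^{\Omega(1)})$. Both results concern Boolean functions under arbitrary distributions.

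**Sources of our tools.** The slots are a form of cheat sheet [ABK16]. The grid in Section 5.3 adapts the pointer function of Göös, Pitassi, and Watson [GPW15]. Simulating conditional samples by queries to a string goes back to [CFGM16], and composing a hash with a random function is standard in the tradition of [WC81].

Lemma 7.2 is a version of the invertible fingerprints of Bauwens and Zimand [BZ19], whose roots are in Muchnik's theorem [Muc02]. We arrange these fingerprints in hash trees [Mer87]. The outcome is a form of local list recovery (compare [HRW17]) in which the output list is no longer than the input lists.

## 3 Discussion and future work

A method for lifting testers that computes a decomposition with polynomially many samples must be prepared for depth $d^{2-o(1)}$. Our results do not address methods that avoid decomposition.

Two quantitative questions remain. Can the $\gamma^2$ in Theorem 1 be replaced by $\gamma$? And is a quadratic loss also necessary when reconstructing decision trees for Boolean functions under the uniform distribution? Our distributions live on exponentially small sets, so the proofs do not transfer to that setting.

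## 4 Preliminaries

**Notation.** Logarithms are base two, and $o(1)$ refers to $d\to\infty$. We write $U$ for the uniform distribution on $\{0,1\}^n$ and $U_B$ for the uniform distribution on a set $B$. A node of a tree is identified with the subcube of inputs that reach it.

**Definition 4.1 (Fill).** For a tree $T$ and a distribution $D$, let
$$\mathrm{fill}_T(D)=\sum_{\text{leaves }\ell}D(\ell)\,U_\ell(\mathrm{supp}\,D).$$

**Fact 4.2.** If the pmf of $D'$ is constant on each leaf of $T$, then $(1-\mathrm{TV}(D,D'))^2\le\mathrm{fill}_T(D)$.

*Proof.* We have
$$1-\mathrm{TV}(D,D')=\sum_x\min\{D(x),D'(x)\}\le\sum_\ell\min\{D(\ell),\,D'(\ell)U_\ell(\mathrm{supp}\,D)\}.$$
Bound each minimum by the geometric mean and apply Cauchy–Schwarz. ∎

**Definition 4.3 (Hard pair).** Random distributions $\mathbf D_{\rm yes},\mathbf D_{\rm no}$ form a *$(d,d',q)$-hard pair* if:

1. $\mathbf D_{\rm yes}$ always has depth at most $d$;
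2. with probability at least $1-10^{-3}$, every tree $T$ with at most $2^{d'}$ leaves has $\mathrm{fill}_T(\mathbf D_{\rm no})\le10^{-4}$;
3. no algorithm with $q$ conditional samples distinguishes them with advantage more than $10^{-3}$.

**Lemma 4.4.** Suppose a $(d,d',q)$-hard pair exists. Then no $q$-query algorithm distinguishes depth $d$ from $0.99$-far from depth $d'$ with probability $2/3$. Also, no local decomposer has depth $d'$, error $0.9$ and cost $q-2$.

*Proof.* By Fact 4.2, fill at most $10^{-4}$ implies distance at least $0.99$. This gives the first claim.

For the second, make the decomposer declare a leaf whenever it is about to exceed its depth or cost. Draw $x\sim D$ and run the decomposer along $x$ to a leaf $\ell$. Then draw $y\sim U_\ell$, query the set $\{y\}$, and accept unless the answer is $\bot$.

This test makes at most $q$ queries and accepts with probability $\mathbb E[\mathrm{fill}_{\mathbf T}(D)]$. On $\mathbf D_{\rm yes}$ this is at least $0.01$, by Fact 4.2 and Jensen's inequality. On $\mathbf D_{\rm no}$ it is at most $10^{-3}+10^{-4}$. This contradicts condition 3. ∎

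### 4.1 Useful facts

Our variables will be partitioned into blocks called *cells*. A *box* is a product of nonempty sets, one for each cell. A cell is *constrained* if its set omits some string. A tree *probes* a cell if it queries any variable in it.

**Fact 4.5.** Let $B$ be a box and $\ell$ a leaf. If the constrained cells probed on the path to $\ell$ have total length $b$, then $U_B(\ell)\le2^bU(\ell)$.

*Proof.* The ratio $U_B(\ell)/U(\ell)$ factors over cells. An unconstrained or unprobed cell contributes $1$. Any cell of length $u$ contributes at most $2^u$. ∎

**Lemma 4.6 (Guessing).** Let $p$ be uniform in $[m]$. Suppose a procedure learns about $p$ only through guesses "is $p=j$?", and its other inputs are independent of $p$. Let $G$ count its distinct guesses up to and including the first correct one, or all of them if none is correct. Then
$$\tfrac m2\Pr[p\text{ is guessed}]\le\mathbb E[G]\le m\Pr[p\text{ is guessed}].$$

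*Proof.* Fix the other inputs. Let $t$ be the number of distinct values guessed if every answer is "no". Then $p$ is guessed with probability $t/m$, and $\mathbb E[G]=\sum_{j=0}^{t-1}(1-j/m)\in[t/2,t]$. ∎

## 5 Distributions with hidden addresses

Both lower bounds use the following template. There is a set $Z$ of $2^h$ items, a set of $A$ addresses, and a nonempty set $B_{z,i}\subseteq\{0,1\}^n$ for each item $z$ and address $i$. An *address map* $a$ assigns an address to each item and defines
$$D_a=2^{-h}\sum_{z\in Z}U_{B_{z,a(z)}}.$$

### 5.1 Hashed addresses look random

**Lemma 5.1.** Fix the sets $B_{z,i}$. Let $H$ be a random function on $Z$ with $\Pr[H(z)=H(z')]\le2^{-r}$ for all $z\ne z'$. Let $\phi$ be an independent uniform function from hash values to addresses, and let $\mathbf a$ be a uniform address map. Then $q$ conditional samples distinguish $D_{\phi\circ H}$ from $D_{\mathbf a}$ with advantage at most $(qA+1)2^{-r/3}$.

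*Proof.* We simulate the oracle for $D_a$ by reading values of $a$. Call a pair $(z,i)$ *live* unless $a(z)$ has been read and differs from $i$. To answer a query $W$, repeat these steps.

1. If every live pair has $U_{B_{z,i}}(W)=0$, return $\bot$.
2. Draw a live pair $(z,i)$ with probability proportional to $U_{B_{z,i}}(W)$, and read $a(z)$.
3. If $a(z)=i$, *accept* and return a uniform point of $W\cap B_{z,i}$.

Each rejection kills a pair, so the loop ends. The pairs $(z,a(z))$ are always live. Thus, in any round, the item conditioned on acceptance is distributed proportionally to $U_{B_{z,a(z)}}(W)$. So the simulation is exact for every fixed $a$.

Let $N$ be the number of distinct items read over all $q$ queries. When $a=\mathbf a$, each round that reads a new item accepts with conditional probability $1/A$. There are at most $q$ acceptances, so $\mathbb E[N]\le qA$.

When $a=\phi\circ H$, each newly read value is uniform and independent of the past, until two items with the same hash are read. We can couple the two experiments to agree until then. In the experiment with $\mathbf a$, the run is independent of $H$. A collision therefore has probability at most
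$$\Pr[N>2^{r/3}]+2^{2r/3}\,2^{-r}\le(qA+1)2^{-r/3}.\qquad∎$$

### 5.2 Independent components resist decomposition

A subcube $\ell$ *exposes* a set $B$ if $U_B(\ell)>2^{h/4}U(\ell)$. The next lemma passes from trees fixed in advance to trees chosen with full knowledge of the distribution.

**Lemma 5.2.** Let $n\le2^{h/4}$. Let $(\mathbf B_z)_{z\in Z}$ be independent random nonempty sets with $U(\mathbf B_z)\le2^{-2h}$, and let $D=2^{-h}\sum_zU_{\mathbf B_z}$. Suppose that for every $z$ and every fixed tree of depth at most $L$, the leaf reached by $x\sim U_{\mathbf B_z}$ exposes $\mathbf B_z$ with probability at most $\beta$ over $\mathbf B_z$ and $x$.

Then, with probability at least $1-\exp(-2^{h/4}/2)$, every tree $T$ with at most $2^{L-h}$ leaves satisfies
$$\mathrm{fill}_T(D)\le\beta+3\cdot2^{-h/8}.$$

*Proof.* For each subcube $\ell$, let
$$Y(\ell)=2^{-h}\sum_z\frac{U_{\mathbf B_z}(\ell)}{U(\ell)}\cdot\mathbf 1[\ell\text{ does not expose }\mathbf B_z].$$
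This is an average of $2^h$ independent variables in $[0,2^{h/4}]$. By Hoeffding's inequality, $Y(\ell)\ge\mathbb E[Y(\ell)]-2^{-h/8}$ except with probability $\exp(-2\cdot2^{h/4})$. With the claimed probability, this holds for all $3^n$ subcubes. Assume that it does.

Truncate $T$ at depth $L$. For each leaf $\ell$ of the truncated tree, put $\mu(\ell)=U(\ell)Y(\ell)$. The hypothesis gives $\sum_\ell U(\ell)\mathbb E[Y(\ell)]\ge1-\beta$. Hence
$$\sum_\ell\mu(\ell)\ge1-\beta-2^{-h/8},\qquad\mu(\ell)\le D(\ell),\qquad\mu(\ell)\le2^{h/4}U(\ell).$$

Set $\psi(\ell)=U_\ell(\mathrm{supp}\,D)$ if $\ell$ is a leaf of $T$, and $\psi(\ell)=1$ otherwise. There are at most $2^{L-h}$ nodes of the second kind, each of uniform measure $2^{-L}$. Since $U(\mathrm{supp}\,D)\le2^{-h}$, we get $\sum_\ell U(\ell)\psi(\ell)\le2\cdot2^{-h}$. Therefore
$$\mathrm{fill}_T(D)\le\sum_\ell D(\ell)\psi(\ell)\le\beta+2^{-h/8}+\sum_\ell\mu(\ell)\psi(\ell)\le\beta+2^{-h/8}+2\cdot2^{-3h/4}.\qquad∎$$

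### 5.3 The grid

Let $M\ge2$ be a power of two. A *grid* has $M$ columns of $M$ cells each. A cell consists of a *field* of $\log M$ bits and a *payload* of $w$ bits. It is *marked* if its field is all zeros.

A *pattern* $\sigma=(J,p,\lambda)$ consists of a column $J\in[M]$, pointers $p\in[M]^M$, and payloads $\lambda\in(\{0,1\}^w)^M$. It defines the box $Q_\sigma$ of grids in which:

- for each $j\ne J$, cell $p_j$ of column $j$ is marked;
- column $J$ has no marked cell, and its payloads are $\lambda$.

This box constrains $2M-1$ cells. Any grid in $Q_\sigma$ determines $J$ and $\lambda$, since $J$ is its only column without a mark. We call cell $p_J$ of column $J$ the *key cell*.

**Lemma 5.3.** Suppose the input contains independent grids, each drawn uniformly from $Q_\sigma$ for its own uniform pattern $\sigma$. Suppose the rest of the input is independent of the grids and patterns. Then a tree of depth $L$ probes, in expectation, at most $6L/M^2$ key cells and at most $14L/M$ constrained grid cells.

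*Proof.* Generate each grid as follows. Draw $J$ and $p$. For each cell, independently draw a uniform payload, a uniform nonzero field, and a coin that is heads with probability $1/M$. Call a cell *flagged* if its coin is heads or its column's pointer points to it. Finally, set to zero the fields of all flagged cells outside column $J$. This gives the required distribution, with $\lambda$ the payloads of column $J$.

Given everything except $p_j$, a probe in column $j$ can be answered by one guess for $p_j$. By Lemma 4.6, summed over all columns, the expected number of pointed-to cells probed is at most $2L/M$. Each newly probed cell has heads with conditional probability $1/M$. So at most $3L/M$ flagged cells are probed in expectation.

Given everything except $J$, the unflagged cells are known, and a probe to a flagged cell can be answered by one guess for $J$. By Lemma 4.6, the expected number of grids in which a flagged cell of column $J$ is probed is at most $(2/M)(3L/M)$. Key cells are flagged, so the first bound follows.

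Finally, condition on $J$ and apply the upper bound of Lemma 4.6 to $p_J$. At most $M$ further cells of column $J$ are probed after the key cell. So the expected number of cells probed in column $J$ is at most $2M\Pr[\text{the key cell is probed}]$. Over all grids this sums to at most $12L/M$. The other constrained cells are pointed to, and contribute at most $2L/M$. ∎

## 6 Small losses in depth: Proof of Theorem 2

By Lemma 4.4, it suffices to prove the following.

**Theorem 6.1.** For sufficiently large $d$ and every integer $2\le K\le\sqrt d/\log^4d$, there is a $(d,Kd,2^{r/4})$-hard pair on $O(d^4)$ variables, where $r=\Theta(d/(K^2\log^5K))$.

*Proof.* Let $M$ be the least power of two with $M\ge10^{10}K(\log M+1)^2$. Set
$$u=\log M+1,\qquad r=\Big\lfloor\frac d{4M^2u}\Big\rfloor,\qquad R=rM,\qquad h=\frac{RM}{16},\qquad A=d^3.$$
Then $M=\Theta(K\log^2K)$, so $r$ has the stated order. Also $r=\Omega(\log^3d)$ and $d/(128u)\le h\le d$.

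The input consists of $R$ grids with one-bit payloads and $A$ slots, each slot a cell of $h$ bits. Thus $n=O(d^4)$. Let $Z=\{0,1\}^h$. For each item $z$, draw $R$ independent uniform patterns $\sigma^j(z)$, with payloads $\lambda^j(z)\in\{0,1\}^M$. The box $B_{z,i}$ requires grid $j$ to lie in $Q_{\sigma^j(z)}$ for every $j$, and slot $i$ to contain $z$.

Draw $j_1,\dots,j_r\in[R]$ independently and uniformly, and let $H(z)=(\lambda^{j_1}(z),\dots,\lambda^{j_r}(z))$. Set $\mathbf D_{\rm yes}=D_{\phi\circ H}$ and $\mathbf D_{\rm no}=D_{\mathbf a}$.

**Depth.** If $x\in B_{z,\phi(H(z))}$, then reading grids $j_1,\dots,j_r$ in full reveals $H(z)$, and slot $\phi(H(z))$ then reveals $z$. On any input, this identifies at most one item whose box could contain it. Reading that box's constrained cells determines the pmf. The depth is at most $rM^2u+h+2RMu\le4rM^2u\le d$.

**Indistinguishability.** Two distinct items have equal payloads in at least $R/2$ grids with probability at most $2^R2^{-RM/2}\le2^{-4h}$. So with probability at least $1-2^{-2h}$, no two items do. For such patterns, $H$ has collision probability at most $2^{-r}$. Lemma 5.1 then bounds the advantage by $(2^{r/4}A+1)2^{-r/3}=o(1)$.

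**Fill.** We apply Lemma 5.2 with $\mathbf B_z=B_{z,\mathbf a(z)}$ and $L=Kd+h\le2Kd$. These boxes are independent, and their payload constraints give $U(\mathbf B_z)\le2^{-RM}\le2^{-2h}$.

Fix $z$ and a tree of depth at most $L$. Draw $x\sim U_{\mathbf B_z}$, and obtain $x'$ by rerandomizing slot $\mathbf a(z)$. Then $x'$ is independent of $\mathbf a(z)$. So on $x'$ the tree probes that slot with probability at most $L/A$. If it does not, then $x$ and $x'$ reach the same leaf. By Fact 4.5, this leaf can expose $\mathbf B_z$ only if more than $h/(4u)$ constrained grid cells were probed. By Lemma 5.3 and Markov's inequality, we may take
$$\beta=\frac LA+\frac{14L}M\cdot\frac{4u}h\le o(1)+\frac{14336\,Ku^2}M<10^{-5}.$$
Lemma 5.2 now gives condition 2 of Definition 4.3. ∎

## 7 The quadratic loss: Proof of Theorem 1

**Theorem 7.1.** Let $d$ be sufficiently large, let $\log^2d\le r\le d^{1/64}$ be an integer, and put $\Delta=2^{\sqrt{\log d\,\log r}}$. There is a $(d,\lfloor d^2/\Delta^8\rfloor,2^{r/4})$-hard pair on $O(d^4)$ variables.

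*Proof of Theorem 1 given Theorem 7.1.* Apply Lemma 4.4. The choice $r=\lfloor d^{\gamma^2/64}\rfloor$ gives $\Delta^8\le d^\gamma$, which proves the first assertion. The choice $r=\lceil\log^2d\rceil$ makes $2^{r/4}$ superpolynomial in $n$ and $d$, which proves the second. ∎

We use the following parameters for the rest of the section:
$$c=\Big\lceil\sqrt{\tfrac{\log d}{\log r}}\Big\rceil,\qquad k=\Big\lfloor\frac{d^{1/c}}{r^2}\Big\rfloor,\qquad h=k^c,\qquad m=\Big\lfloor\frac d{r^4k}\Big\rfloor,$$
$$\tau=\lceil3\log d\rceil,\qquad\delta=\frac1{2rc},\qquad s=\frac{8k}\delta=16rck.$$
The range of $r$ gives $r^8\le\Delta\le d^{1/8}$ and $16c\le r$. The choice of $c$ gives $r^4\le d^{1/c}\le\Delta$ and $r^c\le r\Delta$. In particular, $k\ge d^{1/c}/r^3$ and $s\le r^2k$. For large $d$, it follows that
$$\frac d{\Delta^4}\le h\le\frac d{r^2},\qquad m\ge\frac d{\Delta^2},\qquad k\tau\le\Delta,\qquad s^c\le d,\qquad2^{\tau/2}\ge\frac{6m}\delta.\tag{1}$$

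### 7.1 Recovering a hash from lists

Let $\Gamma=\{0,1\}^\tau$. We first need fingerprints that single out an element of an arbitrary list. Their advantage over pairwise independent hashing is that the number $s$ of seeds can be far smaller than the list size $m$.

**Lemma 7.2 (Invertible fingerprints; cf. [BZ19]).** There are functions $g_1,\dots,g_s:\Gamma^k\to\Gamma$ and a decoder $\mathrm{Dec}$ with the following property. For every $\mathcal L\subseteq\Gamma^k$ of size at most $m$ and every $t\in\mathcal L$,
$$\Pr_{\omega\in[s]}\big[\mathrm{Dec}(\mathcal L,\omega,g_\omega(t))\ne t\big]\le\delta.$$

*Proof.* Choose the functions uniformly at random. Fix a set of size $j$ with $1\le j\le m$, and reveal the $js$ values $g_\omega(t)$ on it one by one. Call a value a *repeat* if it equals an earlier value with the same seed. Each value is a repeat with conditional probability at most $m2^{-\tau}$. For $b=\delta js/2=4kj$, the probability of at least $b$ repeats is at most
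$$\binom{js}b(m2^{-\tau})^b\le\Big(\frac{6m2^{-\tau}}\delta\Big)^b\le2^{-\tau b/2}=2^{-2\tau kj}.$$
There are at most $2^{\tau kj}$ sets of size $j$, and $\sum_{j\ge1}2^{-\tau kj}<1$. So we can fix functions for which every such set has fewer than $\delta js/2$ repeats.

Within a set, say that $t$ *collides* under $\omega$ if another element has the same value under $g_\omega$. The number of such pairs $(t,\omega)$ is at most twice the number of repeats. Hence every nonempty set of size at most $m$ has an element that collides under at most $\delta s$ seeds.

Order $\mathcal L$ by repeatedly removing such an element from the remaining set. Let $\mathrm{Dec}$ return the *last* element in this order with the given fingerprint, or an arbitrary string if there is none. It errs on $t$ only when $t$ collides with a later element. This happens for at most $\delta s$ seeds. ∎

Our items are words over $\Gamma$ with $h$ positions, indexed by $[k]^c$. Choose a set $Z$ of $2^h$ words such that any two agree in at most half their positions. A greedy choice works, because each word excludes at most $2^h|\Gamma|^{h/2}$ words and $\tau\ge4$.

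For $1\le j\le c$, a *level-$j$ bin* is a pair $(v;\omega)$ with $v\in[k]^{c-j}$ and $\omega\in[s]^{j-1}$. Each item $z$ has a *tag* in $\Gamma^k$ for each bin. At level $1$, the tag is $t_z(v)=(z_{v1},\dots,z_{vk})$. At level $j+1$, it is
$$t_z(v;\omega_1,\dots,\omega_j)=\Big(g_{\omega_j}\big(t_z(vb;\omega_1,\dots,\omega_{j-1})\big)\Big)_{b\in[k]}.\tag{2}$$
Thus each sequence of seeds gives a $k$-ary hash tree over $z$. There are at most $cs^{c-1}$ bins. By (1), the total length of an item's tags is at most
$$cs^{c-1}k\tau=\frac{\tau s^c}{16r}=o(d).\tag{3}$$

**Lemma 7.3 (Local recovery).** Fix positions $y^1,\dots,y^r\in[k]^c$, and suppose each bin holds a list of at most $m$ strings from $\Gamma^k$. There is a procedure that, given $\omega\in[s]^{c-1}$, reads at most $rc$ bins and outputs at most $m$ tuples. If every bin contains its tag for $z$, then $(z_{y^1},\dots,z_{y^r})$ is among the outputs with probability at least $1/2$ over uniform $\omega$.

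*Proof.* For a position $y$, let $V_j=(y_1,\dots,y_{c-j};\omega_1,\dots,\omega_{j-1})$, and let $\mathcal L_j$ be the list in this bin. The top bin $V_c$ does not depend on $y$. For each string $\hat t_c\in\mathcal L_c$, compute
$$\hat t_j=\mathrm{Dec}\big(\mathcal L_j,\ \omega_j,\ \hat t_{j+1}[y_{c-j}]\big)\qquad\text{for }j=c-1,\dots,1,$$
and take $\hat t_1[y_c]$ as the symbol at $y$. Do this for all $r$ positions, starting from the same $\hat t_c$. This produces one tuple for each string in the top bin. The bins read do not depend on $\hat t_c$.

Consider the choice $\hat t_c=t_z(V_c)$. By (2), the resulting tuple is correct unless
$$\mathrm{Dec}\big(\mathcal L_j,\omega_j,g_{\omega_j}(t_z(V_j))\big)\ne t_z(V_j)$$
for one of the $r$ positions and some $j<c$. The bin $V_j$ is independent of $\omega_j$, so each of these events has probability at most $\delta$ by Lemma 7.2. Their total probability is at most $rc\delta=1/2$. ∎

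### 7.2 The construction

Let $M\in(d/(2r),d/r]$ and $A\in[d^3,2d^3)$ be powers of two. Identify addresses with strings of $\log A$ bits. The input has three parts:

- for each bin, $m$ cells of $k\tau$ bits;
- one grid with $M$ columns and payloads of $\log A$ bits;
- $A$ slots, each recording an item ($h$ bits), a column of the grid, and $M$ pointers.

Thus $n=O(d^4)$. Every bin cell and grid cell has length at most $\Delta$, and $M\ge m$.

Independently for each item $z$, choose a uniform cell in every bin, a uniform column $J(z)$, uniform pointers $p(z)$, and $M-1$ uniform payloads. For an address $i$, choose the last payload so that the XOR of all $M$ payloads is $i$. Call the resulting pattern $\sigma(z,i)$. The box $B_{z,i}$ requires that:

- the chosen cell of each bin contain that bin's tag for $z$;
- the grid lie in $Q_{\sigma(z,i)}$;
- slot $i$ contain $(z,J(z),p(z))$.

A point of $B_{z,i}$ determines $i$ through its grid, and then determines $z$ through slot $i$. So the boxes are pairwise disjoint. They also have equal size. Hence $D_a$ is uniform on $P_a=\bigcup_zB_{z,a(z)}$.

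We take $\mathbf D_{\rm no}=D_{\mathbf a}$.

**Claim 7.4.** With probability $1-o(1)$, every tree $T$ with at most $2^{\lfloor d^2/\Delta^8\rfloor}$ leaves has $\mathrm{fill}_T(\mathbf D_{\rm no})=o(1)$.

*Proof.* We apply Lemma 5.2 with $\mathbf B_z=B_{z,\mathbf a(z)}$ and $L=\lfloor d^2/\Delta^8\rfloor+h\le2d^2/\Delta^8$. The boxes are independent, and $n\le2^{h/4}$ by (1). The slot and the level-$1$ tags each fix at least $h$ bits, so $U(\mathbf B_z)\le2^{-2h}$.

Fix $z$ and a tree of depth at most $L$. Draw $x\sim U_{\mathbf B_z}$, and obtain $x'$ by rerandomizing slot $\mathbf a(z)$. The bins, grid and slots of $x'$ are independent, and its grid has a uniform pattern. We bound three events for the run on $x'$.

1. *The key cell is probed.* By Lemma 5.3, this has probability at most $6L/M^2$.
2. *Slot $\mathbf a(z)$ is probed, but the key cell is not.* Let $x''$ be $x'$ with the key cell's payload set to zero. On this event, the tree also probes slot $\mathbf a(z)$ on input $x''$. But $\mathbf a(z)$ is the XOR of $M$ uniform payloads, one of which was erased, so it is uniform and independent of $x''$. The probability is at most $L/A$.
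3. *More than $h/(4\Delta)$ constrained cells in the bins and grid are probed.* A probe in a bin can be answered by one guess for its chosen cell. By Lemmas 4.6 and 5.3, the expected number of constrained cells probed is at most $2L/m+14L/M\le16L/m$. The probability is at most $64L\Delta/(mh)$.

If none of these occurs, then $x$ and $x'$ reach the same leaf, and by Fact 4.5 it does not expose $\mathbf B_z$. Using (1), we may take
$$\beta=\frac{6L}{M^2}+\frac LA+\frac{64L\Delta}{mh}\le\frac{48r^2}{\Delta^8}+\frac2d+\frac{128}\Delta=o(1).\qquad∎$$

### 7.3 The shallow distribution

Draw $y^1,\dots,y^r\in[k]^c$ independently and uniformly, and let $H(z)=(z_{y^1},\dots,z_{y^r})$. By the choice of $Z$, distinct items collide with probability at most $2^{-r}$. Let $a=\phi\circ H$, where $\phi$ is a uniform function from $\Gamma^r$ to addresses.

Independently, draw $r$ uniform seed sequences from $[s]^{c-1}$. Once all these choices are fixed, the following procedure is a deterministic decision tree.

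> **Recognize**$(x)$
>
> 1. View the contents of each bin's $m$ cells as a list. For each of the $r$ seed sequences, run Lemma 7.3 and apply $\phi$ to its outputs. This gives at most $rm$ candidate addresses.
> 2. For each candidate $i$, read the column $J^i$ recorded in slot $i$. While there are candidates $i,i'$ with $J^i\ne J^{i'}$, read from slot $i'$ its pointer into column $J^i$, and read the cell it points to. Discard $i$ if that cell is marked, and discard $i'$ otherwise.
> 3. All remaining candidates record the same column. Let $i$ be the XOR of that column's payloads, and let $z$ be the item recorded in slot $i$.
> 4. Accept if and only if $a(z)=i$ and $x\in B_{z,i}$.

**Claim 7.5.** Recognize has depth at most $d$ and accepts a subset of $P_a$. Each fixed $x\in P_a$ is rejected with probability at most $2^{-r}$ over the seed sequences.

*Proof.* Step 1 reads at most $r^2c\cdot mk\tau\le c\tau d/r^2$ bits. Step 2 reads $O(rm\log d)$ bits, since every iteration discards a candidate. Steps 3 and 4 read $O(M\log d+h)$ bits together with the tags counted in (3). Each of these quantities is $o(d)$. Step 4 ensures that only points of $P_a$ are accepted.

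Let $x\in B_{z,a(z)}$. By Lemma 7.3, the address $a(z)$ is a candidate except with probability $2^{-r}$. Suppose that it is. We check that Step 2 never discards it.

- If $a(z)$ plays the role of $i$, the cell read lies in column $J(z)$. It is unmarked, so $i'$ is discarded.
- If $a(z)$ plays the role of $i'$, the cell read is a pointed-to cell outside column $J(z)$. It is marked, so $i$ is discarded.

Step 3 therefore reads column $J(z)$ and recovers $a(z)$ and $z$. Step 4 then accepts. ∎

*Proof of Theorem 7.1.* Let $P'$ be the set accepted by Recognize. Put $\mathbf D_{\rm yes}=U_{P'}$, or $\mathbf D_{\rm yes}=U$ if $P'$ is empty. Claims 7.5 and 7.4 give conditions 1 and 2 of Definition 4.3.

For condition 3, we first compare $\mathbf D_{\rm yes}$ with $D_a=U_{P_a}$. Fix everything except the seed sequences. The set $P'$ is empty with probability at most $2^{-r}$. Otherwise, we can answer a query $W$ to $U_{P'}$ by first querying $U_{P_a}$. We keep the answer if it is $\bot$ or lies in $P'$, and replace it by a fresh answer from $U_{P'}$ if not. Since $P'\subseteq P_a$, this has the correct distribution.

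Under this coupling, the two runs agree unless the run with $U_{P_a}$ receives a point outside $P'$. That run is independent of the seed sequences. By Claim 7.5, the advantage of $q$ queries in this comparison is at most $(q+1)2^{-r}$.

Lemma 5.1, applied for each fixed choice of the boxes, compares $D_{\phi\circ H}$ with $\mathbf D_{\rm no}$. For $q=2^{r/4}$, the total advantage is at most
$$(q+1)2^{-r}+(qA+1)2^{-r/3}=o(1),$$
because $A<2d^3$ and $r\ge\log^2d$. ∎

## 8 The matching upper bound: Proof of Proposition 2.2

The influence of variable $i$ on $D$, as defined in [BLMT23], equals
$$\mathrm{Inf}_i(D)=\tfrac12\sum_x|D(x)-D(x^{\oplus i})|,$$
where $x^{\oplus i}$ is $x$ with bit $i$ flipped. We use three facts.

**(a)** For any distribution, $O(\theta^{-4}\log(1/\eta))$ subcube conditional samples suffice to estimate an influence efficiently to within $\theta$, with failure probability $\eta$ [BLMT23, Section 6.2].

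**(b)** If $D$ has depth at most $d$, then $\sum_i\mathrm{Inf}_i(D)\le d$. Indeed, the tree queries $i$ on $x$ if and only if it does so on $x^{\oplus i}$, and only such $x$ contribute to the sum. So $\mathrm{Inf}_i(D)$ is at most the probability under $D$ that $i$ is queried.

**(c)** If $D$ has depth at most $d$, then $\mathrm{TV}(D,U)\le\frac d2\max_i\mathrm{Inf}_i(D)$. This follows from the metric form of the OSSS inequality [OSSS05, Theorem 3.2]. For a real-valued $f$ computed by a depth-$d$ tree, it gives
$$\mathbb E|f(x)-f(y)|\le d\max_i\mathbb E|f(x)-f(x^{\sim i})|,$$
where $x,y$ are independent and uniform and $x^{\sim i}$ rerandomizes bit $i$. Take $f=2^nD$. By Jensen's inequality, the left side is at least $2\,\mathrm{TV}(D,U)$.

*Proof of Proposition 2.2.* Let $\theta=\varepsilon/(3d)$ and $d'=\lceil9d^2/\varepsilon^2\rceil$. A node of depth $d'$ or of zero mass is a leaf. At any other node $\pi$, estimate every influence of the conditional distribution $D_\pi$ to within $\theta/2$, each with failure probability $\varepsilon/(3n2^{d'})$. Split on the variable with the largest estimate if that estimate is at least $3\theta/2$. Otherwise declare a leaf. By (a), the cost and time per branch are polynomial.

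With probability at least $1-\varepsilon/3$, all estimates in the entire tree are accurate. Assume this. The variable $i(\pi)$ at an internal node $\pi$ then has influence at least $\theta$ on $D_\pi$. Nodes labeled by the same variable are disjoint, so (b) gives
$$\theta\sum_{\text{internal }\pi}D(\pi)\le\sum_{\text{internal }\pi}\frac12\sum_{x\in\pi}\big|D(x)-D(x^{\oplus i(\pi)})\big|\le\sum_i\mathrm{Inf}_i(D)\le d.$$
The sum on the left is the expected depth of a leaf under $D$. By Markov's inequality, the leaves at depth $d'$ have total mass at most $d/(\theta d')\le\varepsilon/3$.

At every other leaf $\ell$ of positive mass, all influences are at most $2\theta$. Since $D_\ell$ has depth at most $d$, (c) gives $\mathrm{TV}(D_\ell,U_\ell)\le\varepsilon/3$. Finally, $\mathrm{TV}(D,D_T)=\sum_\ell D(\ell)\,\mathrm{TV}(D_\ell,U_\ell)$. Adding the three contributions, the expected error is at most $\varepsilon$. ∎
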